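# Blind Allocation: One Matching That Is Diverse for Every Hidden Demographic

Claude

*Autonomous unpublished manuscript*

## Abstract

Proportional allocation produces matchings of high entropy, and high entropy is commonly expected to give advertisers demographically diverse audiences. The algorithm never sees a demographic label. We ask how much diversity any matching can guarantee without seeing one.

Maximum entropy can fail completely: with $n$ advertisers, it may give audiences of label entropy $o(1)$ when $(1-o(1))\ln n$ is feasible. Nevertheless, every convex set of matchings with prescribed loads contains one matching whose audience entropy $D$ satisfies
$$D^*\le D+\sqrt{2D\ln n}$$
for all labelings at once, where $D^*$ is the optimum for a planner who knows the labeling. The constant $2$ cannot be lowered below $1$.

For the Gini–Simpson index, and for its generalization to any hidden bounded metric, we give a distributed algorithm. It mixes $O(\epsilon^{-1}\log n)$ weighted matchings and achieves diversity $\Omega((Q^*)^2/\log n)$ whenever the informed optimum $Q^*$ is at least $16\epsilon$. This is optimal up to a constant factor. For $Q^*\ge 1/2$, it raises the worst-case diversity from $O(1/n)$ under maximum entropy to $\Theta(1/\log n)$.

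## 1. Introduction

An advertising platform usually has many ways to deliver the volumes it has promised, and they can differ greatly in whom each advertiser reaches. Agrawal et al. (2018) proposed making this choice by entropy. They analyzed the proportional allocation algorithm PropAlloc, which splits each impression among its eligible advertisers according to priority scores. They also showed that a weighted version, PropAlloc$^+$, nearly maximizes weight plus entropy. One of their reasons for wanting entropy is that a well-spread set of impressions should bring an advertiser a varied demographic audience.

Such a guarantee would be valuable because it would need no demographic data. The relevant attribute may be unrecorded, legally protected, or chosen by an auditor after the campaign. It is also a lot to ask, since a single matching would have to serve exponentially many labelings, each with its own optimum. This paper studies the resulting question.

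> Is there one matching whose audiences are diverse under *every* labeling of the impressions for which diverse audiences are feasible? Is the maximum-entropy matching such a matching?

The second question has a negative answer. We give regular graphs on which PropAlloc returns the exact maximum-entropy matching and each advertiser sees essentially one group, although another perfect matching shows each advertiser all groups but one.

Our main result is that the first question has a positive answer, with a quadratic loss. If a planner who knows the labels can reach average audience entropy $h\le\ln n$, then one label-blind matching reaches $\Omega(h^2/\log n)$. The bound does not depend on the number of impressions or groups, which suits lopsided graphs. The matching can be taken from any prescribed convex set, so neither cardinality nor weight is sacrificed. The reason is that labelings which need different matchings must carry different information about an impression, and an advertiser's identity holds only $\ln n$ nats.

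We then make the phenomenon algorithmic for quadratic diversity indices. Advertisers draw random synthetic attributes, and these are averaged along the matchings found so far. The next matching is rewarded for joining vertices whose attributes still differ. Each step is an ordinary weighted matching problem of the kind PropAlloc$^+$ solves. Finally, we show that the square and the logarithm are necessary in both results.

### 1.1. Related work

Work on diverse matching generally takes the labels as input. Ahmed et al. (2017) optimize a quadratic diversity objective and evaluate the result by average Shannon entropy. Our two measures follow theirs. Ahmadi et al. (2019) handle several known attributes, Csáji & Sun (2026) treat stable matchings, and Bleistein et al. (2026) impose group constraints on optimal transport. Anshelevich & Sekar (2015) maximize the weight of a matching under a hidden metric, but they are given every agent's ranking of its distances.

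On the label-blind side, Agrawal et al. (2018) prove guarantees for the entropy of the matching itself, and de Azevedo & Gölz (2026) report empirical diversity gains from maximum-entropy panel selection. Hashimoto et al. (2018) protect unknown groups in supervised learning. We know of no earlier guarantee that compares one matching with the informed optimum for all labelings.

Several of our tools are borrowed:

- Averaging along successive matchings, and probing the result with random vectors, comes from the cut-matching game of Khandekar et al. (2009). The entropy potential for that game is due to Khandekar et al. (2007). The game aims to build an expander, whereas our feasible set may contain none and we compete on each metric separately.
- The Cauchy sketch is due to Indyk (2006).
- The quadratic form of our bounds parallels *average fair share* in voting, where a like-minded $\theta$ fraction of the voters is guaranteed normalized total utility $\theta^2$ (Aziz et al., 2017).
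- Weighting greedy choices by their marginal gains resembles the majoritarian rule of Speroni di Fenizio & Gewurz (2019).

### 1.2. Organization of the paper

Section 2 defines the diversity measures and Section 3 describes the algorithm. Section 4 states the four theorems and then proves them in order.

## 2. Problem Formulation

Let $G=(\mathbb A,\mathbb I,\mathbb E)$ be a bipartite graph with $n\ge2$ advertisers and $m$ impressions. Matchings are fractional, and entropies are in nats.

**Matchings with prescribed loads.** Each vertex $v$ has a load $\pi_v>0$, scaled so that $\sum_{i\in\mathbb I}\pi_i=\sum_{a\in\mathbb A}\pi_a=1$. A *matching* is a vector $x\in\mathbb R_{\ge0}^{\mathbb E}$ such that $x_v:=\sum_{e\ni v}x_e\le\pi_v$ for all $v$. Its mass is $|x|=\sum_e x_e$, and it is *full* if $|x|=1$. A full matching is a joint distribution of a pair $(i,a)$ with marginals $\pi$. We write $H_x$ and $I_x$ for entropy and mutual information under this distribution.

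If the instance has a perfect $b$-matching for positive integer capacities $C_a$, we take $\pi_i=1/m$ and $\pi_a=C_a/m$. Otherwise, one can take the rescaled loads of any optimal matching and delete the unused vertices.

Throughout, $\mathcal X$ is a nonempty compact convex set of full matchings. Examples are the set of all full matchings and the set of those whose weight reaches a given threshold.

**Shannon diversity.** The *audience* of an advertiser $a$ with $x_a>0$ is the distribution $x(i\mid a)=x_{i,a}/x_a$. A *labeling* is any function $\chi$ on $\mathbb I$. For a full matching $x$, define
$$D_\chi(x)=H_x(\chi(i)\mid a),\qquad D^*_\chi=\max_{y\in\mathcal X}D_\chi(y).$$
Thus $D_\chi$ is the load-weighted average entropy of the labels in an audience. As a conditional entropy, it is continuous and concave in $x$. When all labels are distinct, $D_\chi(x)$ is the entropy of $x$ minus a constant.

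**Quadratic diversity.** Let $d$ be a pseudometric on $\mathbb I$ with values in $[0,1]$. Following Rao (1982), define for any matching $x$
$$Q_d(x)=\sum_{a:\,x_a>0}x_a\sum_{i,i'}x(i\mid a)\,x(i'\mid a)\,d(i,i'),\qquad Q_d^*=\max_{y\in\mathcal X}Q_d(y).$$
The choice $d(i,i')=\mathbf 1[\chi(i)\ne\chi(i')]$ gives the Gini–Simpson index, which we denote by $Q_\chi$.

**Blind diversity.** The task is to choose $x$ from $G$, $\pi$ and $\mathcal X$ alone. An adversary then sees $x$ and picks $\chi$ or $d$, and we compare $x$ with $D_\chi^*$ or $Q_d^*$.

## 3. Blind allocation algorithm

The algorithm uses an *$\epsilon$-oracle*. Given rewards $r\in[0,1]^{\mathbb E}$, the oracle returns a matching $y$ with
$$\langle y,r\rangle\ge\max_{y'\in\mathcal X}\langle y',r\rangle-\epsilon .$$
If every vertex $v$ holds a vector $z_v$, then *averaging along $y$* means the simultaneous update
$$z_v\leftarrow z_v+\frac1{2\pi_v}\sum_{u}y_{u,v}\,(z_u-z_v),\tag{1}$$
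where $u$ ranges over the neighbors of $v$. Since $y_v\le\pi_v$, each new vector is a convex combination of old ones.

---

**Algorithm 1** BlindAlloc: a label-blind algorithm for diverse matching

**Input:** $\epsilon\in(0,1)$, an $\epsilon$-oracle, a matching $y^0$ with $|y^0|\ge1-\epsilon$, and an odd integer $\kappa$.

**Initialization:** Set $w_0=1$ and $T=\lceil4\ln n/\epsilon\rceil$.

**for** phases $t=1,\dots,T$ **do**

- **Step 1.** Each advertiser $a$ draws a fresh vector $z_a$ of $\kappa$ independent standard Cauchy variables. Each impression sets $z_i=\sum_a y^0(a\mid i)z_a$. Here $y^0(a\mid i)=y^0_{i,a}/y^0_i$, or any fixed distribution on $\mathbb A$ if $y^0_i=0$.
- **Step 2.** Average along $y^1,\dots,y^{t-1}$, in this order.
- **Step 3.** For each edge, let $\sigma_{i,a}$ be the median absolute value of the coordinates of $z_i-z_a$. Set $r^t_{i,a}=\min\{1,\sigma_{i,a}^2/3\}$.
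- **Step 4.** Let $y^t$ be the oracle's answer to $r^t$. Set $g_t=\langle y^t,r^t\rangle$ and $w_t=\min\{w_{t-1},g_t\}$.

**end for**

**Output:** $x=\sum_{t=0}^{T-1}w_ty^t\big/\sum_{t=0}^{T-1}w_t$.

---

Intuitively, if the earlier matchings rarely cross between two hidden groups, averaging cannot equalize the synthetic attributes of those groups. Edges between the groups then keep a high reward, so the oracle's gain stays high as long as some feasible matching uses many of them. The total gain available is only $O(\log n)$, so this cannot continue for long. The weights $w_t$ let a single output serve all values of $Q_d^*$.

## 4. Analysis

### 4.1. Main results

We begin with the failure of maximum entropy.

**Theorem 1.** *For all integers $q\ge3$ and $K\ge1$, there is an instance with $n=qK$ advertisers of equal capacity, and a labeling $\chi$ with $q$ labels, with the following properties. Let $\mathcal X$ be the set of all perfect $b$-matchings. For any step size and any number of rounds, PropAlloc returns the unique maximum-entropy $x\in\mathcal X$, and*
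$$D_\chi(x)\le\frac{\ln(2en)}{K+1},\quad Q_\chi(x)\le\frac2{K+1},\qquad\text{while}\qquad D^*_\chi\ge\ln(q-1),\quad Q^*_\chi\ge1-\frac1{q-1}.$$

For $K=\lceil\ln^2q\rceil$, this gives $D_\chi(x)=O(1/\log n)$ against $D_\chi^*\ge(1-o(1))\ln n$. The gap is asymptotically the largest possible, because every full matching satisfies $D_\chi(x)\ge H(\chi)-\ln n\ge D_\chi^*-\ln n$. For $q=3$, we get $Q_\chi(x)<6/n$ against $Q^*_\chi\ge1/2$.

The next two theorems show that blind matchings can do much better.

**Theorem 2.** *There exists $x\in\mathcal X$ such that, for every labeling $\chi$,*
$$D_\chi^*\le D_\chi(x)+\sqrt{2D_\chi(x)\ln n}.\tag{2}$$
*In particular, $D_\chi(x)\ge (D_\chi^*)^2/(2\ln n+2D_\chi^*)$.*

**Theorem 3.** *For any $\eta\in(0,1/2)$ there is $\kappa=O(\log(|\mathbb E|T/\eta))$ such that, with probability at least $1-\eta$, the output of BlindAlloc satisfies*
$$Q_d(x)\ge\frac{(Q_d^*-8\epsilon)_+^2}{16\,(1+4\ln n)}$$
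*simultaneously for all pseudometrics $d$ with values in $[0,1]$. If $y^0$ and the oracle's answers lie in $\mathcal X$, then so does $x$.*

**Corollary 1.** *Suppose the instance has a perfect $b$-matching, and let $\mathcal X$ consist of all of them. Then BlindAlloc can be implemented with one run of PropAlloc and $T$ runs of PropAlloc$^+$, in $O(\epsilon^{-5}\log n\log m)$ rounds overall. Its output has mass at least $1-\epsilon$.*

Both guarantees have the optimal order.

**Theorem 4.**

*(a) For all integers $k,q\ge2$, there is a unit-capacity instance with $n=(k+1)q$, where $\mathcal X$ is the set of all perfect matchings, such that every $x\in\mathcal X$ has a labeling with*
$$D^*_\chi\ge\frac{\ln q}{k+1}\qquad\text{and}\qquad D_\chi(x)\le\frac{\ln q+2\ln(ek)}{k(k+1)}.$$

*(b) For all integers $k,\ell\ge1$, there is a unit-capacity instance with $n=k2^\ell$, where $\mathcal X$ is the set of perfect matchings reaching a weight threshold, such that every $x\in\mathcal X$ has a two-valued labeling with*
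$$Q^*_\chi\ge\frac1{2k}\qquad\text{and}\qquad Q_\chi(x)\le\frac1{k^2\ell}.$$
*For $k=1$ and no weight threshold, the same holds with the upper bound $2/\ell$.*

Let $k\to\infty$ in (a) with $\ln k=o(\ln q)$. Then $D^*_\chi-D_\chi(x)\ge(1-o(1))\sqrt{D_\chi(x)\ln n}$, so the best constant in (2) lies between $1$ and $2$. In (b), any $k\le2^\ell$ gives $Q_\chi(x)\le8(Q^*_\chi)^2/\log_2n$.

Two questions remain open: the exact constant in (2), and whether the matching of Theorem 2 can be found in polynomial time.

**Remark 1.** The proof of Theorem 2 uses only that the members of $\mathcal X$ have the same *impression* loads. It therefore extends to any compact convex set of fractional $b$-matchings, scaled by $1/m$, whatever their loads. Send the unsold part of each impression to a private dummy advertiser, which contributes no diversity. Then (2) holds with $\ln(n+m)$ in place of $\ln n$.

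### 4.2. A segregated maximum-entropy matching (Proof of Theorem 1)

Split the advertisers into clusters $A_1,\dots,A_q$ of size $K$, and give each advertiser capacity $q-1$. For each $c\in[q]$ and each advertiser $b\notin A_c$, create an impression $(b,c)$ with label $c$ and neighborhood $A_c\cup\{b\}$.

Every impression has degree $K+1$. An advertiser in $A_c$ is adjacent to $K(q-1)$ impressions of label $c$ and to one impression of each other label, so its degree is $(K+1)(q-1)$.

PropAlloc starts from equal scores, and changes a score only if its advertiser is over- or under-allocated. Here equal scores give each advertiser exactly $q-1$, so no score ever changes. The output is the uniform vector on $\mathbb E$. It is a perfect $b$-matching and the unique maximizer of entropy.

In each audience, one label has probability $1-u$, where $u=1/(K+1)$. Hence $Q_\chi(x)\le2u$. The binary entropy of $u$ is at most
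$$f(u):=u\ln(e/u),$$
so $D_\chi(x)\le f(u)+u\ln(q-1)\le u\ln(2en)$.

On the other hand, assigning each $(b,c)$ to $b$ is a perfect $b$-matching in which every audience is uniform on $q-1$ labels. This gives the two lower bounds. ∎

By Jensen's inequality, the uniform vector also maximizes $\sum_e\varphi(x_e)$ for every concave $\varphi$. Replacing entropy by another such regularizer therefore does not help.

### 4.3. An information budget (Proof of Theorem 2)

The first lemma limits how many labelings can each be served well by a new matching and poorly by all earlier ones.

**Lemma 1.** *For any labelings $\chi_1,\dots,\chi_T$ and any $y^0,y^1,\dots,y^T\in\mathcal X$,*
$$\sum_{t=1}^T\Big(D_{\chi_t}(y^t)-\sum_{s=0}^{t-1}D_{\chi_t}(y^s)\Big)\le I_{y^0}(i;a)\le\ln n .$$

*Proof.* Regard each $\chi_t$ as the random variable $\chi_t(i)$. The joint law of these variables is the same under every member of $\mathcal X$. Write $\chi_{>s}=(\chi_{s+1},\dots,\chi_T)$. For $1\le s\le T$,
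$$\begin{aligned}H(\chi_s\mid\chi_{>s})&\ge H_{y^s}(\chi_s\mid\chi_{>s},a)\\&\ge H_{y^s}(\chi_s\mid a)-H_{y^s}(\chi_{>s}\mid a)\\&\ge D_{\chi_s}(y^s)-\sum_{t>s}D_{\chi_t}(y^s).\end{aligned}$$
By the chain rule, the left sides sum to $H(\chi_1,\dots,\chi_T)$. We bound this from above using $y^0$:
$$\begin{aligned}H(\chi_1,\dots,\chi_T)&=I_{y^0}(\chi_1,\dots,\chi_T;a)+H_{y^0}(\chi_1,\dots,\chi_T\mid a)\\&\le I_{y^0}(i;a)+\sum_{t=1}^T D_{\chi_t}(y^0).\end{aligned}$$
Combining the two bounds gives the first inequality. The second holds because $I_{y^0}(i;a)\le H_{y^0}(a)\le\ln n$. ∎

Up to renaming of labels, there are finitely many labelings. From now on, let $\chi_1,\dots,\chi_N$ list all of them. Put $h_j=D^*_{\chi_j}$, and fix $x^j\in\mathcal X$ attaining $h_j$. For a probability vector $w\in\mathbb R^N$, define
$$x(w)=\sum_jw_jx^j,\qquad\rho_j(w)=D_{\chi_j}(x(w)).$$
We apply Lemma 1 to a random sequence in which each labeling has its own time horizon. This lets us treat large and small $h_j$ together.

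**Lemma 2.** *For every probability vector $w$ and all $\tau_1,\dots,\tau_N\ge0$,*
$$\sum_jw_j\Big(\tau_j\big(h_j-\rho_j(w)\big)-\tfrac12\tau_j^2\rho_j(w)\Big)\le\ln n .$$

*Proof.* Independently for each $j$, generate points of type $j$ by a Poisson process of rate $w_j$ on $[0,\tau_j]$. List all points in increasing order of time, and associate the pair $(\chi_j,x^j)$ with each point of type $j$. Apply Lemma 1 to this list with $y^0=x(w)$, and take expectations.

The expected number of points of type $j$ is $w_j\tau_j$. So the positive terms and the terms with $s=0$ together contribute $\sum_jw_j\tau_j(h_j-\rho_j(w))$.

For any types $j$ and $k$, possibly equal, the expected number of pairs formed by a point of type $j$ and an earlier point of type $k$ is
$$w_jw_k\int_0^{\tau_j}\min\{u,\tau_k\}\,du\le\tfrac12w_jw_k\tau_j^2 .$$
Each such pair subtracts $D_{\chi_j}(x^k)\ge0$. By concavity, $\sum_kw_kD_{\chi_j}(x^k)\le\rho_j(w)$. Hence the pairs subtract at most $\sum_j\frac12w_j\tau_j^2\rho_j(w)$ in expectation. ∎

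*Proof of Theorem 2.* Consider the closed subsets of the probability simplex
$$F_j=\Big\{w:\ h_j\le\rho_j(w)+\sqrt{2\rho_j(w)\ln n}\Big\}.$$
We claim that every $w$ lies in $F_j$ for some $j$ with $w_j>0$.

Suppose not, and write $\rho_j=\rho_j(w)$. Each $j$ in the support of $w$ then has $h_j-\rho_j>\sqrt{2\rho_j\ln n}$. Take $\tau_j=(h_j-\rho_j)/\rho_j$ if $\rho_j>0$, and take $\tau_j$ sufficiently large if $\rho_j=0$. In both cases,
$$\tau_j(h_j-\rho_j)-\tfrac12\tau_j^2\rho_j>\ln n .$$
Averaging with weights $w_j$ contradicts Lemma 2. This proves the claim.

The KKM lemma (Knaster et al., 1929) states that closed subsets $F_1,\dots,F_N$ of the simplex with the property just claimed have a common point $w$. For that point, $x(w)\in\mathcal X$ satisfies (2) for every labeling. Finally, $\rho_j\le h_j$ and (2) give $(h_j-\rho_j)^2\le2\rho_j\ln n$, and hence $h_j^2\le2\rho_j(\ln n+h_j)$. ∎

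**Remark 2.** Lemma 1 also identifies what maximum entropy does provide. Fix a target $h>0$ and start a list with $y^0$. While some labeling with $D^*_\chi\ge h$ has total diversity below $h/2$ over the list, append an optimal matching for it. By Lemma 1, at most $2I_{y^0}(i;a)/h$ matchings are appended. By concavity, the average of the final list has diversity at least
$$\frac{h^2}{2h+4I_{y^0}(i;a)}$$
for every labeling with $D_\chi^*\ge h$. Since the loads are fixed, maximizing the entropy of $y^0$ is the same as minimizing $I_{y^0}(i;a)$. The maximum-entropy matching is thus the starting point with the best bound on the number of corrections.

### 4.4. A potential analysis of BlindAlloc (Proof of Theorem 3)

We associate with each vertex $v$ a sequence of distributions $p^t_v$ on $\mathbb A$. Let $p_a^0$ be the point mass at $a$, and let $p_i^0=y^0(\cdot\mid i)$. Obtain $p^t$ from $p^{t-1}$ by averaging along $y^t$. For $1\le t\le T$, define
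$$\Delta_t(i,a)=\tfrac12\|p_i^{t-1}-p_a^{t-1}\|_1\in[0,1].$$

**Claim 1.** *With probability at least $1-\eta$, we have $\Delta_t^2\le r^t\le2\Delta_t^2$ on every edge in every phase.*

*Proof.* Condition on the phases before $t$, and let $\xi_b$ be the vector drawn by advertiser $b$ in phase $t$. By linearity, $z_v=\sum_bp_v^{t-1}(b)\xi_b$ after Step 2. The Cauchy distribution is $1$-stable, so the coordinates of $z_i-z_a$ are independent copies of $2\Delta_t(i,a)Z$, where $Z$ is standard Cauchy.

It therefore suffices that the median of $\kappa$ copies of $|Z|$ lies in $[\sqrt3/2,\sqrt6/2]$. Since $\Pr[|Z|\le u]=\frac2\pi\arctan u$, a single copy falls below this interval with probability less than $0.46$, and likewise above it. By Hoeffding's inequality, the median misses the interval with probability at most $2e^{-2\kappa(0.04)^2}$. A union bound over edges and phases finishes the proof. ∎

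The next two lemmas are deterministic. The first bounds the total gain.

**Lemma 3.** $\sum_{t=1}^T\langle y^t,\Delta_t^2\rangle\le2\ln n$.

*Proof.* The potential $\Phi_t=\sum_v\pi_vH(p^t_v)$ lies in $[0,2\ln n]$. Fix $t$, and write $p=p^{t-1}$, $y=y^t$ and $\bar p_{u,v}=(p_u+p_v)/2$. Update (1) reads
$$p^t_v=\Big(1-\frac{y_v}{\pi_v}\Big)p_v+\sum_u\frac{y_{u,v}}{\pi_v}\,\bar p_{u,v}.$$
Concavity of entropy gives
$$\Phi_t-\Phi_{t-1}\ge\sum_{(i,a)\in\mathbb E}y_{i,a}\big(2H(\bar p_{i,a})-H(p_i)-H(p_a)\big).$$
The expression in parentheses equals $\mathrm{KL}(p_i\|\bar p_{i,a})+\mathrm{KL}(p_a\|\bar p_{i,a})$. Both $p_i$ and $p_a$ are at total variation distance $\Delta_t(i,a)/2$ from $\bar p_{i,a}$. By Pinsker's inequality, each divergence is at least $\Delta_t(i,a)^2/2$. Thus $\Phi_t-\Phi_{t-1}\ge\langle y^t,\Delta_t^2\rangle$, and we sum over $t$. ∎

The second lemma shows that a matching with long edges offers a large gain, unless the earlier matchings already contained long edges.

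**Lemma 4.** *Let $d$ be a pseudometric on $\mathbb I\cup\mathbb A$ with values in $[0,1]$, and let $S_t=\sum_{s=0}^t\langle y^s,d\rangle$. For every matching $y$ and every $1\le t\le T$,*
$$\langle y,d\rangle\le\langle y,\Delta_t^2\rangle+2S_{t-1}+2\epsilon .$$

*Proof.* Define the displacement $e_v^t=\sum_bp_v^t(b)\,d(v,b)$ and its total $E_t=\sum_v\pi_ve_v^t$. Since $e_a^0=0$ and $e_i^0\le1$,
$$E_0\le\langle y^0,d\rangle+1-|y^0|\le S_0+\epsilon .$$
By the triangle inequality, $\sum_bp_u^{t-1}(b)\,d(v,b)\le e_u^{t-1}+d(u,v)$. So (1) implies
$$\pi_ve_v^t\le\pi_ve_v^{t-1}+\tfrac12\sum_uy^t_{u,v}\big(e_u^{t-1}-e_v^{t-1}+d(u,v)\big).$$
When we sum over $v$, the differences cancel and each edge is counted twice. Hence $E_t\le E_{t-1}+\langle y^t,d\rangle$, and by induction $E_t\le S_t+\epsilon$.

Now fix an edge $(i,a)$ and write $\Delta=\Delta_t(i,a)$. Using $d(i,a)\le d(i,b)+d(a,b)$, we have
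$$(1-\Delta)\,d(i,a)=\sum_b\min\{p_i^{t-1}(b),p_a^{t-1}(b)\}\,d(i,a)\le e_i^{t-1}+e_a^{t-1}.$$
Since $1\le\Delta^2+2(1-\Delta)$ and $d(i,a)\le1$, it follows that
$$d(i,a)\le\Delta^2+2\big(e_i^{t-1}+e_a^{t-1}\big).$$
Multiply by $y_{i,a}$, sum over the edges, and use $y_v\le\pi_v$. This gives $\langle y,d\rangle\le\langle y,\Delta_t^2\rangle+2E_{t-1}$, as required. ∎

*Proof of Theorem 3.* Assume the event of Claim 1, which does not involve any metric. Lemma 3 gives $\sum_{t=1}^Tg_t\le4\ln n$. Therefore
$$\sum_{t=0}^{T-1}w_t\le1+4\ln n\qquad\text{and}\qquad w_T\le\frac{4\ln n}{T}\le\epsilon.\tag{3}$$

Let $d$ be any pseudometric on $\mathbb I$ with values in $[0,1]$. Extend it to $\mathbb I\cup\mathbb A$ by placing each advertiser $a$ at an impression $i'$ that minimizes $\sum_ix_{i,a}d(i,i')$. A minimum is at most an average, so
$$\langle x,d\rangle\le Q_d(x).\tag{4}$$
The extension depends on $x$. This is harmless, because Lemma 4 holds for all pseudometrics.

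Let $y^*\in\mathcal X$ attain $Q_d^*$. The inequality $d(i,i')\le d(i,a)+d(i',a)$ gives $Q^*_d\le2\langle y^*,d\rangle$. Claim 1 and the oracle guarantee give $\langle y^*,\Delta_t^2\rangle\le\langle y^*,r^t\rangle\le g_t+\epsilon$. Put $\theta=Q_d^*/2-3\epsilon$, and note that $\theta\le1$. Lemma 4 now yields
$$2S_{t-1}\ge\theta-g_t\qquad(1\le t\le T).$$
The sequence $S_t$ is nonnegative and nondecreasing, and $w_t=\min\{1,g_1,\dots,g_t\}$. Hence $2S_{t-1}\ge(\theta-w_t)_+$. Summation by parts gives
$$\begin{aligned}\sum_{t=0}^{T-1}w_t\langle y^t,d\rangle&=w_TS_{T-1}+\sum_{t=1}^T(w_{t-1}-w_t)S_{t-1}\\&\ge\frac12\sum_{t=1}^T(w_{t-1}-w_t)(\theta-w_t)_+\\&\ge\frac12\int_{w_T}^1(\theta-u)_+\,du\ \ge\ \frac{(\theta-\epsilon)_+^2}4.\end{aligned}$$
Since $\theta-\epsilon=(Q_d^*-8\epsilon)/2$, the stated bound follows from (3) and (4). The last assertion of the theorem holds because $\mathcal X$ is convex. ∎

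*Proof of Corollary 1.* We use Theorems 1 and 2 of Agrawal et al. (2018), which concern unscaled matchings $X=my$:

- PropAlloc finds a $(1-\epsilon)$-approximate maximum fractional $b$-matching in $O(\epsilon^{-2}\log(n/\epsilon))$ rounds.
- For edge weights $c_e\in[1,2]$, PropAlloc$^+$ finds a $(1-\delta)$-approximate maximizer of $\langle X,c\rangle+\lambda\sum_eX_e\ln(1/X_e)$ in $O((1+\lambda\log\bar N)^2/(\lambda\delta))$ rounds, where $\bar N=\max_a\deg(a)/C_a\le m$.

The first result supplies $y^0$. To implement the oracle, apply the second with
$$c=1+\epsilon r,\qquad\delta=\frac{\epsilon^2}4,\qquad\lambda=\frac{\epsilon^2}{2(1+\ln m)}.$$
This takes $O(\epsilon^{-4}\log m)$ rounds. The maximum weight is at most $2m$. The entropy sum lies in $[0,m(1+\ln n)]$, and $n\le m$. So the returned weight is within $\epsilon^2m$ of the maximum, which implies
$$|y|+\epsilon\langle y,r\rangle\ge1+\epsilon\max_{y'\in\mathcal X}\langle y',r\rangle-\epsilon^2 .$$
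Using $|y|\le1$, we obtain the oracle guarantee. Using $\langle y,r\rangle\le|y|$, we obtain $|y|\ge1-\epsilon$, and the output inherits this bound. Apart from these calls, the algorithm needs $O(T^2)$ rounds of averaging and one global sum per phase. ∎

### 4.5. The price of blindness (Proof of Theorem 4)

*Proof of (a).* Form blocks $0,1,\dots,k$, each consisting of $q$ advertiser–impression pairs. Join the two members of each pair, and add every advertiser–impression edge with an endpoint in block $0$. For $j\in[k]$, let $\chi_j$ give distinct labels to the impressions of block $j$ and a common blank label to all other impressions.

A planner who knows $j$ can spread the impressions of block $j$ evenly over the advertisers of block $0$. The advertisers of block $j$ then take the impressions of block $0$, and all other pairs stay together. Thus $D^*_{\chi_j}\ge\ln q/(k+1)$.

Now fix any $x\in\mathcal X$. We sum the audience entropies over all advertisers and all $k$ labelings. Recall that $f(u)=u\ln(e/u)$ bounds the binary entropy, and note that it is concave and increasing on $[0,1]$.

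- Let $a$ be in block $j\ge1$, and let a fraction $u_a$ of its audience come from block $0$. Its entropy is at most $f(u_a)$ under $\chi_j$, and zero under the other labelings. Since $\sum_au_a\le q$, these $kq$ advertisers contribute at most $kq\,f(1/k)=q\ln(ek)$.
- Let $a$ be in block $0$, and let a fraction $u_j$ of its audience come from block $j$. Its entropy under $\chi_j$ is at most $f(u_j)+u_j\ln q$. Since $\sum_ju_j\le1$, each of these $q$ advertisers contributes at most $\ln(ek)+\ln q$.

Dividing by $n=(k+1)q$ gives
$$\sum_{j=1}^kD_{\chi_j}(x)\le\frac{\ln q+2\ln(ek)}{k+1}.$$
The smallest of the $k$ terms satisfies the stated bound. ∎

*Proof of (b).* Take $k$ disjoint copies of the cube $\{0,1\}^\ell$, with one advertiser and one impression at every point. Within each copy, join an advertiser to the impression at the same point by an edge of weight $2$. Join it to each impression at Hamming distance one by an edge of weight $1$. Let $\mathcal X$ consist of the full matchings of weight at least $2-1/(2k)$. These are the full matchings that put mass at most $1/(2k)$ on edges of weight $1$.

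For $c\in[k]$ and $j\in[\ell]$, let $\chi_{c,j}$ equal the $j$th coordinate on copy $c$ and $0$ elsewhere. A planner who knows $(c,j)$ can split every audience in copy $c$ equally between its own point and its neighbor in direction $j$, and use only edges of weight $2$ elsewhere. This matching lies in $\mathcal X$ and has Gini–Simpson index $1/(2k)$.

Now fix any full matching $x$, and let $\mu_{c,j}$ be its mass on the direction-$j$ edges of copy $c$. These are the only edges on which an advertiser sees a $\chi_{c,j}$-label different from that of its own point. Hence $Q_{\chi_{c,j}}(x)\le2\mu_{c,j}$. For $x\in\mathcal X$ we have $\sum_{c,j}\mu_{c,j}\le1/(2k)$, so one of the $k\ell$ labelings has index at most $1/(k^2\ell)$. For $k=1$ without the threshold, $\sum_j\mu_{1,j}\le1$ gives the bound $2/\ell$. ∎
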